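# An averaging proof of the finite dominating set theorem for semi-desirable facilities on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the localization theorem of Carrizosa and Conde for $p$ capacitated semi-desirable facilities on a network with straight edges. The objective is a quasiconvex aggregation, non-increasing in transportation cost and non-decreasing in environmental utility. Individual utilities are non-decreasing, upper-semi-continuous, piecewise linear functions of gauge distances. All facilities are rounded at once, at random, to neighbouring candidate points, and the theorem follows from Jensen's inequality. Our candidate set is contained in the original one, provided that a lone breakpoint is listed together with $0$. Without this convention the original formula can fail.

*Keywords:* Location; Semi-desirable facilities; Finite dominating sets; Quasiconvexity; Randomized rounding

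## 1. The model

A facility is semi-desirable when its users want it nearby and other individuals want it far away, see [3] for a review. If it must be placed on a network, one usually looks for a *finite dominating set*, that is, a finite set of candidate points among which an optimal solution can be found.

Results of this kind begin with Hakimi's node optimality theorems [4,5]. These were extended to concave costs and to capacities, e.g., [7,10], and many variants are unified in [6]. Carrizosa and Conde [2] obtained such a set for a model which combines network distances to the users with planar distances to the affected individuals. Their Proposition 2.1 is the main result of [2] and the basis of its integer programming formulation. The proof in [2] is the only one we know. Our purpose is to simplify it.

The model is as follows. Let $G=(N,E)$ be a finite connected network in the plane, with straight-line edges and shortest-path metric $d_G$. Facilities $k\in K=\{1,\dots,p\}$ are placed at $x=(x^1,\dots,x^p)\in G^p$. They serve a set $A\subseteq N$ of users at cost

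$$\mathrm{TC}(x)=\min_{y\in Y}\sum_{a\in A,\,k\in K}\omega_a\,y_{ak}\,d_G(a,x^k),\tag{1}$$

where

$$Y=\Big\{y\geqslant0:\ \sum_{k\in K}y_{ak}=1\ \ \forall a\in A,\quad \sum_{a\in A}\omega_ay_{ak}\leqslant c_k\ \ \forall k\in K\Big\}.$$

The demands $\omega_a$ are non-negative, and the capacities $c_k$ are such that $Y\neq\emptyset$. Observe that $Y$ does not depend on $x$.

A finite set $R\subset\mathbb R^2$ of repelling points, with weights $u_r\geqslant0$, defines the environmental utility

$$\mathrm{EU}(x)=\sum_{r\in R,\,k\in K}u_r\,\Phi_k\big(\|r-x^k\|_r\big).\tag{2}$$

Each $\|\cdot\|_r$ is a finite gauge, hence convex and continuous. Each $\Phi_k:[0,+\infty)\to[0,+\infty)$ is non-decreasing and upper-semi-continuous, hence right-continuous. The problem is

$$\max_{x\in G^p}\ f(x):=\mathrm{AF}\big(\mathrm{TC}(x),\mathrm{EU}(x)\big).\tag{3}$$

The aggregating function AF is real-valued on a product of two intervals containing all the pairs $(\mathrm{TC}(x),\mathrm{EU}(x))$. In [2] both intervals are $(0,+\infty)$.

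The paper is organized as follows. Section 2 contains the theorem and its proof. Section 3 specializes it to the fractional objective, Section 4 gives an example, and Section 5 concludes.

## 2. The general case – localization by averaging

In this section, each $\Phi_k$ is piecewise linear, with breakpoints $0\leqslant t_{k1}<\dots<t_{kn_k}$. The breakpoints cut $[0,+\infty)$ into *pieces* $[s,t)$, and by right-continuity $\Phi_k$ is affine on each piece. For the last piece, $t=+\infty$ and $[s,t]$ stands for $[s,+\infty)$.

The candidate set of [2] for facility $k$ is

$$B_k=N\cup\bigcup_{\substack{e\in E,\ r\in R\\ 1\leqslant j\leqslant n_k-1}}B(r,e;t_{kj},t_{k,j+1}),\tag{4}$$

where $B(r,e;s,t)$ consists of the endpoints of the components of the *band* $\{z\in e:\ s\leqslant\|r-z\|_r\leqslant t\}$.

It is easier to work with open balls. For $e\in E$, $r\in R$ and a breakpoint $\tau$ of $\Phi_k$, the set

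$$O(r,e;\tau)=\{z\in e:\ \|r-z\|_r<\tau\}$$

is convex, so it is empty or a segment. Let $C_k$ be the finite set formed by the nodes and the endpoints of all these segments.

The proof borrows two ideas. Keeping the allocation fixed while the facilities move along edges goes back to Hakimi's work [4,5]. Replacing a point by a random point with the same mean is the randomized rounding of Raghavan and Thompson [9]. No result of these papers is needed, and all expectations below are finite sums.

**Proposition 2.1.** *Let* AF *be quasiconvex, non-increasing in its first argument and non-decreasing in its second. Let each $\Phi_k$ be non-decreasing, upper-semi-continuous and piecewise linear. Then (3) has an optimal solution with $x^k\in C_k$ for every $k$. Moreover, $C_k\subseteq B_k$ whenever $n_k\neq1$.*

**Proof.** Let $M$ be the maximum of $f$ on the finite set $C_1\times\dots\times C_p$, and let $x\in G^p$. We show that $f(x)\leqslant M$.

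If $x^k\in C_k$, put $X^k=x^k$. Otherwise $x^k$ lies between two consecutive points of $C_k$ on an edge $e$, and we let $X^k$ be one of these two, drawn at random so that $\mathbb E X^k=x^k$. Put $X=(X^1,\dots,X^p)$.

*Cost.* On an edge, $d_G(a,\cdot)$ is concave, being the minimum of two affine functions, one for each end of the edge. Hence, if $y$ attains the minimum in (1) at $x$,

$$\mathbb E\,\mathrm{TC}(X)\leqslant\sum_{a,k}\omega_ay_{ak}\,\mathbb E\,d_G(a,X^k)\leqslant\mathrm{TC}(x).\tag{5}$$

*Utility.* Fix $r$ and $k$ with $x^k\notin C_k$, and write $g(z)=\|r-z\|_r$. The open segment between the two values of $X^k$ contains no endpoint of any $O(r,e;\tau)$, so it lies wholly inside or wholly outside each of these sets. Thus $g$ maps it into one piece $[s,t)$, and $g(X^k)\in[s,t]$ by continuity. On $[s,t]$ the function $\Phi_k$ is convex, being affine except for a possible upward jump at $t$. Since also $g$ is convex and $\Phi_k$ is non-decreasing,

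$$\mathbb E\,\Phi_k\big(g(X^k)\big)\geqslant\Phi_k\big(\mathbb E\,g(X^k)\big)\geqslant\Phi_k\big(g(x^k)\big).$$

Summing with the weights $u_r$ gives

$$\mathbb E\,\mathrm{EU}(X)\geqslant\mathrm{EU}(x).\tag{6}$$

*Aggregation.* The convex set $\{\mathrm{AF}\leqslant M\}$ contains every value of $(\mathrm{TC}(X),\mathrm{EU}(X))$, hence also their mean. By (5), (6) and the monotonicity of AF,

$$f(x)\leqslant\mathrm{AF}\big(\mathbb E\,\mathrm{TC}(X),\,\mathbb E\,\mathrm{EU}(X)\big)\leqslant M.$$

For the inclusion, let $b\notin N$ be an endpoint of $O(r,e;\tau)$. The convex function $\|r-\cdot\|_r$ equals $\tau$ at $b$ and is smaller just to one side, so it is larger on the other side. Thus $b$ is an endpoint of a component of any band on $e$ around $r$ having $\tau$ as a limit. When $n_k\geqslant2$, such a band occurs in (4). $\square$

This proves Proposition 2.1 of [2]. The proviso $n_k\neq1$ concerns notation only: a lone positive breakpoint must be listed together with $0$, as otherwise the union in (4) is empty. Section 4 shows that this is necessary. (A lone breakpoint at $0$ gives $C_k=B_k=N$.)

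**Remark 2.1.** The proof in [2] is itself brief. Like ours, it subdivides the edges and rests on the concavity of network distances and the convexity of gauges. It proceeds by showing that $f$ is quasiconvex in each location on each subedge, and this takes four steps:

1. Convexity of EU is asserted on the open subedge and carried to its ends through one-sided limits.
2. Concavity of the optimal value (1) in each location is quoted as known.
3. A composition theorem for quasiconvex functions is quoted from [1].
4. One facility is moved to a maximizing endpoint, and the argument is iterated.

The proof above never establishes that $f$ is quasiconvex in anything. It compares $x$ with a single average of candidate solutions, so it needs no iteration, no composition theorem and no concavity of the value function. Jumps are absorbed by the convexity of $\Phi_k$ on a closed piece. Nothing is quoted, and the fact that each distance stays in one piece, left implicit in [2], is proved.

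**Remark 2.2.** No independence of the $X^k$ is required. For $x^k\notin C_k$, write $x^k=(1-\lambda_k)v^k+\lambda_kw^k$, where $v^k,w^k$ are its neighbours in $C_k$. As in the threshold construction of Lovász [8], draw one uniform $\theta\in[0,1]$, and put $X^k=w^k$ if $\theta<\lambda_k$ and $X^k=v^k$ otherwise. Then $X$ takes at most $p+1$ values, which do not depend on AF, the demands or the capacities. The aggregation step, with $M$ the maximum of $f$ over these values, shows that one of them is at least as good as $x$.

The proof uses only that $\Phi_k$ is non-decreasing and convex on each closed piece. We therefore also have:

**Corollary 2.1.** *Let* AF *be as in Proposition 2.1. Let each $\Phi_k$ be non-decreasing and convex on each of the closed intervals into which finitely many breakpoints divide $[0,+\infty)$. Then (3) has an optimal solution in $C_1\times\dots\times C_p$. In particular, if each $\Phi_k$ is convex and non-decreasing, some optimal solution has all its facilities at nodes.*

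Corollaries 2.1 and 2.2 of [2] are the affine case of the last assertion, the latter with $\mathrm{AF}=\mathrm{EU}-\mathrm{TC}$.

## 3. The fractional case

The objective of chief interest in [2] is $\mathrm{EU}/\mathrm{TC}$. Assume that more than $p$ users have positive demand, so that $\mathrm{TC}>0$. On $(0,+\infty)\times[0,+\infty)$, the function $\mathrm{AF}(\xi,\eta)=\eta/\xi$ has the required monotonicity, and its sublevel sets $\{\eta\leqslant M\xi\}$ are convex. This gives:

**Corollary 3.1.** *If more than $p$ users have positive demand and the $\Phi_k$ are as in Proposition 2.1, then $\mathrm{EU}/\mathrm{TC}$ attains its maximum over $G^p$ in $C_1\times\dots\times C_p$.*

In this case the aggregation step is the chain

$$\mathrm{EU}(x)\leqslant\mathbb E\,\mathrm{EU}(X)\leqslant M\,\mathbb E\,\mathrm{TC}(X)\leqslant M\,\mathrm{TC}(x).$$

## 4. A numerical example

Let $G$ be a single edge, identified with $[0,4]$, and use Euclidean distances. Take $p=1$, $A=R=\{0,4\}$, $\omega_0=2$, $\omega_4=1$, $c_1=3$ and $u_0=u_4=1/2$. Let $\Phi_1(t)=1$ for $t<1$ and $\Phi_1(t)=2$ for $t\geqslant1$.

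Then $\mathrm{TC}(x)=4+x$, while $\mathrm{EU}(x)=2$ on $[1,3]$ and $\mathrm{EU}(x)=3/2$ elsewhere. The candidates are $C_1=\{0,1,3,4\}$.

| $x$ | 0 | 1 | 3 | 4 |
|---|---|---|---|---|
| TC | 4 | 5 | 7 | 8 |
| EU | 3/2 | 2 | 2 | 3/2 |
| EU/TC | 3/8 | 2/5 | 2/7 | 3/16 |

The point $x=1/2$ is rounded to $0$ or $1$ with equal probabilities. The mean cost stays at $9/2$, and the mean utility rises from $3/2$ to $7/4$. The last display of the proof reads $1/3\leqslant7/18\leqslant2/5$.

The optimum is at $x=1$, and neither node is optimal. If only the breakpoint $1$ is listed, (4) gives $B_1=N$, which contains no optimal solution. Listing $0$ as well gives $B_1=C_1$.

## 5. Conclusions

The localization theorem of [2] follows from one observation: rounding to neighbouring candidates, with the mean preserved, does not worsen either criterion on average. For a monotone quasiconvex aggregation, some rounding is then at least as good as the original solution. The same argument covers non-decreasing utilities which are convex on each closed piece, and it needs at most $p+1$ roundings of any given solution.
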